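# The reformulation-linearization technique needs order $n^{2/5+o(1)}$ to improve the semidefinite bound for Gaussian quadratic programs on a centered box

Claude

*Autonomous unpublished manuscript*

**Abstract** We ask when constraints from the reformulation-linearization technique (RLT) strengthen the semidefinite programming (SDP) relaxation of a nonconvex quadratic program. For problems on $[-1,1]^n$ with independent standard normal coefficients we determine the required order of RLT to within a logarithmic factor. With probability $1-O(n^{-2})$, the optimal solution of the SDP relaxation is feasible for RLT of every order up to $cn^{2/5}/\ln n$, and it satisfies every valid convex constraint involving at most that many variables. Adding all of these constraints therefore leaves the bound exactly unchanged. With the same probability, RLT of order $Cn^{2/5}$ strictly improves the bound. The main tool is a Gaussian bound on the conditional distribution of one row of the exact SDP solution, given the rest of the solution.

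## 1 Introduction

The subject of this paper is the box-constrained quadratic program

$$
\text{BoxQP:}\qquad \max\ \tfrac12x^TQx+a^Tx\quad\text{s.t.}\quad -e\le x\le e,
$$

where $x\in\Re^n$ and $Q$ is symmetric. We call an instance *Gaussian* if the coefficients $Q_{ij}$, $i\le j$, and $a_i$ are independent standard normal variables. This distribution is invariant under all symmetries of the box.

The two standard relaxations of BoxQP use semidefinite programming (SDP) and the reformulation-linearization technique (RLT) [19]. Anstreicher [2] found that their combination can be much stronger than either one. On test problems with $n=30$, the average gaps were about 77% for RLT, 5.6% for SDP and 0.4% for SDP+RLT, although the combined relaxation took some 200 times longer to solve. For two variables SDP+RLT gives the exact convex hull [4]. Constraints on three variables, such as the triangle inequalities and their extensions, give further gains on test problems [3,5]. It is natural to ask whether these gains persist as $n$ grows and, if they do not, how many variables a constraint must involve to be of any use.

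We answer both questions for Gaussian instances. With high probability the SDP solution violates no RLT constraint and no triangle inequality. The smallest order of RLT that changes the SDP bound at all lies between $cn^{2/5}/\ln n$ and $Cn^{2/5}$. The reason is not that the SDP bound is tight. That bound is $(1+o(1))n^{3/2}$ [18], while the optimal value is $(P_*+o(1))n^{3/2}$, where $P_*\approx0.763$ is the Parisi constant [20].

The closest earlier results concern the leading term of the bound. For the binary version of the problem, Ghosh et al. [11] proved that sum-of-squares relaxations of degree $n^\delta$, for some $\delta>0$, improve on SDP by a factor of at most $1-o(1)$. Their hierarchy is stronger than ours, but they construct a nearly optimal point and do not determine which constraints the optimal point satisfies. Estimates of the leading term cannot decide this, since changing one row and column of the solution can violate a triangle inequality at a relative cost of $O(1/n)$.

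Volume comparisons such as the one in [2] do not decide it either. Hansen [13] showed that the cut polytope fills almost all of its SDP relaxation by volume, but optimal solutions lie on the boundary. The exponent $2/5$ goes back to Hastings [14], who predicted it for the rank of the SDP solution, and the rank has recently been studied rigorously in [7,21]. We need some estimates of the rank and of the optimal value and include short proofs, but we claim no novelty for those estimates. Our contribution is the simultaneous control of all entries and all small principal submatrices of the exact solution, and the resulting threshold for RLT.

In Sect. 2 we state the main theorem and reduce it to a theorem on the SDP solution. Section 3 contains estimates that hold for all nearly optimal points. In Sect. 4 we use the optimality conditions to bound the conditional distribution of one row of the solution. In Sect. 5 we apply this bound to principal submatrices and complete the proof.

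*Notation:* We write $X\bullet Y=\operatorname{tr}(X^TY)$, and $e$ is the vector of ones. The Euclidean, operator and Frobenius norms are $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$. The submatrix of $X$ with rows $J$ and columns $K$ is $X_{JK}$, and $X^{(i)}$ is $X$ with row and column $i$ deleted. The elliptope $\mathcal E_n$ is the set of $n\times n$ matrices $X\succeq0$ with unit diagonal. The letters $c,C$ denote positive absolute constants that may change from line to line, and $n$ is assumed large. An event has *overwhelming probability* if it fails with probability $O(n^{-p})$ for every fixed $p$.

## 2 Adding RLT to SDP

As in [2], we include upper bounds on the diagonal in the semidefinite relaxation:

$$
\text{SDP:}\qquad \max\ \tfrac12Q\bullet X+a^Tx\quad\text{s.t.}\quad \tilde X:=\begin{pmatrix}1&x^T\\x&X\end{pmatrix}\succeq0,\quad \operatorname{diag}(X)\le e.
$$

The RLT constraints of order $k$ are obtained by multiplying at most $k$ of the factors $1\pm x_i$, with repetition allowed, and replacing each monomial by a variable. Thus $(x,X)$ is feasible for $\mathrm{RLT}_k$ if some linear functional $\mathcal L$ on the polynomials of degree at most $k$ is nonnegative on all of these products, has $\mathcal L(1)=1$, and has first and second moments $x$ and $X$. The usual RLT relaxation is $\mathrm{RLT}_2$, and $\mathrm{RLT}_3$ implies the triangle inequalities. We write $\mathrm{SDP+RLT}_k$ for SDP with these constraints added.

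**Theorem 1** *There are constants $c,C>0$ such that, with probability $1-O(n^{-2})$, the SDP relaxation of a Gaussian instance of BoxQP has a unique optimal solution $(x,X)$ and the following hold.*

1. *If $2\le k\le cn^{2/5}/\ln n$, then $(x,X)$ is feasible for $\mathrm{RLT}_k$, so $\mathrm{SDP+RLT}_k$ and SDP have the same optimal value. Moreover, for every set $K$ of at most $k$ indices,*
$$
(x_K,X_{KK})\in\operatorname{conv}\{(z,zz^T):z\in[-1,1]^K\}.
$$
2. *If $k\ge Cn^{2/5}$, then the optimal value of $\mathrm{SDP+RLT}_k$ is strictly less than that of SDP.*

We deduce Theorem 1 from a statement about the homogeneous problem. Let $W$ be drawn from the Gaussian orthogonal ensemble (GOE) of order $n$, whose density on symmetric matrices is proportional to $\exp(-n\|W\|_F^2/4)$. The off-diagonal entries of $W$ have variance $1/n$. Put

$$
F(W)=\max\{W\bullet Y:Y\in\mathcal E_n\},
$$

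and define $F$ in the same way for other orders. The convex function $F$ is differentiable almost everywhere, so the maximizer $X$ is almost surely unique. By SDP duality there is a diagonal matrix $D$ with

$$
S:=D-W\succeq0,\qquad SX=0,\qquad \operatorname{tr}D=F(W). \tag{1}
$$

**Theorem 2** *For $W$ from the GOE of order $n$, the following hold with probability $1-O(n^{-2})$.*

1. *$S_{ii}\ge3/2$ for every $i$.*
2. *$|X_{ij}|\le Cn^{-1/5}\ln n$ for all $i\ne j$.*
3. *$X_{KK}\succeq\frac12I$ for every $K$ with $|K|\le cn^{2/5}/\ln n$.*
4. *For some $K$ with $|K|\le Cn^{2/5}$, no random vector $s\in\{-1,1\}^K$ has $\mathbb E\,ss^T=X_{KK}$.*

*Proof of Theorem 1, assuming Theorem 2* Let

$$
\tilde Q=\frac1{\sqrt{n+1}}\begin{pmatrix}0&a^T\\a&Q\end{pmatrix},
$$

with indices $0,\dots,n$. Replacing the diagonal of $\tilde Q$ by independent $N(0,2/(n+1))$ variables gives a GOE matrix $W$ of order $n+1$. Let $\tilde X$ and $S$ be the associated matrices in Theorem 2. With overwhelming probability all $|\tilde Q_{ii}|\le1$, so by part 1 the diagonal matrix $\tilde D=S+\tilde Q$ is positive definite. Every $\tilde Y$ feasible for SDP satisfies

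$$
\tilde Q\bullet\tilde Y=\tilde D\bullet\tilde Y-S\bullet\tilde Y\le\operatorname{tr}\tilde D.
$$

Equality holds at $\tilde X$, and equality forces $\tilde Y\in\mathcal E_{n+1}$ and $S\bullet\tilde Y=0$. Hence $\tilde X$ is the unique solution of SDP.

For part 1 we use Gaussian rounding on each small index set, an idea used for Sherali–Adams relaxations in [8]. Let $\Gamma_{ij}=\sin(\pi\tilde X_{ij}/2)$. Then

$$
\Gamma=\tfrac\pi2\tilde X-(\tfrac\pi2-1)I+R,
$$

where $R_{ii}=0$ and $|R_{ij}|\le|\tilde X_{ij}|^3\le Cn^{-3/5}\ln^3n$ for $i\ne j$. Let $|K|\le k$ and $K_0=K\cup\{0\}$. After decreasing $c$, part 3 of Theorem 2 gives

$$
\Gamma_{K_0K_0}\succeq(1-\pi/4-o(1))I\succ0.
$$

Let $s$ be the vector of signs of a centered normal vector with covariance $\Gamma_{K_0K_0}$. By the arcsine identity (see [12]), $\mathbb E\,s_is_j=\frac2\pi\arcsin\Gamma_{ij}=\tilde X_{ij}$. The random vertex $z=s_0s_K$ of $[-1,1]^K$ therefore has moments $(x_K,X_{KK})$, which proves the assertion about convex hulls.

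These distributions are consistent under passage to subsets of $K$. We may thus define $\mathcal L$ on each monomial of degree at most $k$ as its expectation under any of them that includes its variables. A product of at most $k$ bound factors involves at most $k$ variables and is nonnegative on the box, so $\mathcal L$ is nonnegative on it.

For part 2, suppose that the two optimal values agree. The feasible set of $\mathrm{SDP+RLT}_k$ in the variables $(x,X)$ is compact, so by uniqueness the SDP solution is feasible for $\mathrm{RLT}_k$. For $|K|\le k$, apply $\mathcal L$ to the polynomials $\prod_{i\in K}(1+z_ix_i)/2$, where $z\in\{-1,1\}^K$. The resulting numbers form a probability distribution for $z$, with $\mathbb Ez_i=x_i$ and $\mathbb Ez_iz_j=X_{ij}$ for $i\ne j$. Since $X_{ii}=1$, the matrix $\tilde X_{K_0K_0}$ is the second moment matrix of the sign vector $(1,z)$. For $k\ge Cn^{2/5}$ this contradicts part 4 of Theorem 2. □

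The rest of the paper proves Theorem 2. From now on $W$ and $X$ have order $n$.

## 3 Nearly optimal points

We use the following standard facts.

- *Rigidity* [9]. Let $\lambda_1\ge\dots\ge\lambda_n$ be the eigenvalues of $W$. Let $\sigma$ be the semicircle law on $[-2,2]$, and define $\gamma_j\in[-2,2]$ by $\sigma([\gamma_j,2])=j/n$. Then $c(j/n)^{2/3}\le2-\gamma_j\le C(j/n)^{2/3}$, and with overwhelming probability
$$
\max_j|\lambda_j-\gamma_j|\le n^{-3/5}. \tag{2}
$$
- *Concentration* [16]. If $f$ is $\ell$-Lipschitz in the Frobenius norm, then
$$
\mathbb P(|f(W)-\mathbb Ef(W)|\ge t)\le2\exp(-cnt^2/\ell^2). \tag{3}
$$
- *Quadratic forms* [15]. If $g$ is a standard normal vector and $B\succeq0$, then with probability at least $1-2\exp(-t)$,
$$
-2\|B\|_F\sqrt t\le g^TBg-\operatorname{tr}B\le2\|B\|_F\sqrt t+2\|B\|t. \tag{4}
$$
- *Sudakov–Fernique inequality* [1]. If two Gaussian processes have the same mean function, and the increments of the first have no larger variance than those of the second, then the first has no larger expected supremum.

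For an orthogonal projector $P$ of rank $r$, let $\delta(P)=\sum_i\big(\sqrt{P_{ii}}-\sqrt{r/n}\big)^2$.

**Lemma 3** *With overwhelming probability,*

$$
F(W)\ge2n-Cn^{3/5}, \tag{5a}
$$

$$
W\bullet Y+\frac{\|Y\|_F^2}{60n}\le2n+n^{3/5}\quad\text{for all }Y\in\mathcal E_n, \tag{5b}
$$

*and every orthogonal projector $P$, of any rank $r\ge1$, satisfies*

$$
W\bullet P+\tfrac12\delta(P)\le2r+2+rn^{-2/5}. \tag{5c}
$$

*Proof* For (5a), let $r=\lceil n^{2/5}\rceil$, and let the columns of $U$ be the top $r$ orthonormal eigenvectors of $W$. Normalize the rows $u_i$ of $U$ to obtain $V=\sqrt{n/r}\,U+E$, so that $VV^T\in\mathcal E_n$. Each $|u_i|^2$ has the beta distribution with parameters $r/2$ and $(n-r)/2$, and therefore

$$
\mathbb E\|E\|_F^2\le\sum_i\mathbb E\big(1-\tfrac nr|u_i|^2\big)^2\le2n/r.
$$

Since $\lambda_1I-W\succeq0$, we also have

$$
(\lambda_1I-W)\bullet VV^T\le2n(\lambda_1-\lambda_r)+2(\lambda_1-\lambda_n)\|E\|_F^2.
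$$

By (2) and Markov's inequality, (5a) holds with probability at least $1/2$. As $F$ is $n$-Lipschitz, (3) gives (5a) with overwhelming probability after increasing $C$.

For the other two bounds, write any $Y\succeq0$ as $U\operatorname{Diag}(\mu)U^T$, with $U$ orthogonal and $\mu$ nonincreasing, and put $A=U\operatorname{Diag}(\mu)$. For two such matrices, with $O=U^TU'$, expanding the squares gives

$$
2\|A-A'\|_F^2-\|Y-Y'\|_F^2\ge|\mu-\mu'|^2+2\sum_j\mu_j\mu'_j(1-O_{jj})^2\ge0.
$$

This is a case of the Araki–Yamagami inequality [6]. If $G$ has independent standard normal entries, it shows that the increments of $W\bullet Y$ have no larger variance than those of $2n^{-1/2}G\bullet A$.

Put $p=\mu/n$ and $\xi_i(p)=(\sum_jp_jG_{ij}^2)^{1/2}$. Apply the Sudakov–Fernique inequality, and then the Cauchy–Schwarz inequality in each row of $G\bullet A$. For any continuous $f$ on a compact set of matrices $Y\succeq0$, we obtain

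$$
\mathbb E\sup_Y\,[W\bullet Y+f(Y)]\le\mathbb E\sup_Y\Big[2\sum_i\sqrt{Y_{ii}}\,\xi_i(p)+f(Y)\Big]. \tag{6}
$$

If $Y\in\mathcal E_n$, then $p$ is a probability vector. The variable $\zeta=\xi_i^2-1$ has $\mathbb E\zeta=0$, $\mathbb E\zeta^2=2|p|^2$ and $\mathbb E\zeta^4\le60|p|^4$. By the Hölder and Cauchy–Schwarz inequalities,

$$
\tfrac2{15}|p|^2\le\frac{(\mathbb E\zeta^2)^3}{\mathbb E\zeta^4}\le(\mathbb E|\zeta|)^2\le4\,\mathbb E(\xi_i-1)^2.
$$

The function $\psi(t)=\max\{\sqrt t,1/4\}$ is 2-Lipschitz and is at most $(1+t)/2-(\sqrt t-1)^2/4$. Hence $\xi_i\le\psi(\xi_i^2)$ and $\mathbb E\psi(\xi_i^2)\le1-|p|^2/120$. With independent random signs $\epsilon_i$, symmetrization and contraction [16] give

$$
\mathbb E\sup_p\sum_i\big[\psi(\xi_i^2)-\mathbb E\psi(\xi_i^2)\big]\le4\,\mathbb E\max_j\sum_i\epsilon_iG_{ij}^2=O(\sqrt{n\ln n}).
$$

Since $\|Y\|_F^2=n^2|p|^2$, it follows from (6) that the expected supremum of the left side of (5b) is at most $2n+O(\sqrt{n\ln n})$. Now apply (3) with $\ell=n$.

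For projectors of rank $r$, the vector $p$ is fixed. With $\rho=\sqrt{r/n}$ we have $\mathbb E\xi_i^2=\rho^2$ and $\mathbb E(\xi_i-\rho)^2\le\mathbb E(\xi_i^2-\rho^2)^2/\rho^2=2/n$. For every real $y$,

$$
2y\xi_i+\tfrac12(y-\rho)^2\le y^2+\xi_i^2+(\xi_i-\rho)^2.
$$

Taking $y=\sqrt{P_{ii}}$ and using (6), the expected supremum of the left side of (5c) is at most $2r+2$. Apply (3) with $\ell=\sqrt r$ and $t=rn^{-2/5}$, and take a union bound over $r$. □

In particular, (5a) and (5b) imply

$$
\|X\|_F^2\le Cn^{8/5}. \tag{7}
$$

Thus most entries of $X$ are small. To control all of them we must use exact optimality.

## 4 Deleting one variable

Fix an index $i$. Let $w_i$ and $y_i$ be the $i$th columns of $W$ and $X$ with their diagonal entries deleted, and let $d_i=S_{ii}$. While $i$ is fixed we write $w,y,d$ for these, and $W',X',D'$ for $W^{(i)},X^{(i)},D^{(i)}$. Almost surely $w\ne0$, and then $S\succeq0$ implies $d>0$. Row $i$ of $SX=0$ reads $d=w^Ty$ and $d\,y=X'w$, so

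$$
y=X'w/d,\qquad d^2=w^TX'w. \tag{8}
$$

The Schur complement $D'-W'-ww^T/d$ is positive semidefinite. By (8) and the remaining rows of $SX=0$, its product with $X'$ is zero. These are the optimality conditions for a problem of order $n-1$:

$$
X'\ \text{ maximizes }\ (W'+ww^T/d)\bullet Y\ \text{ over }Y\in\mathcal E_{n-1}. \tag{9}
$$

Deleting one variable is the starting point of the cavity method in statistical physics. There one usually estimates how far the solution moves. We instead use (9) to show that $X'$ reveals little about $w$, because a weak rank-one perturbation of a Gaussian matrix reveals little about its direction. The difficulty is that the coefficient $1/d$ itself depends on the solution. We begin with a fixed coefficient.

The matrix $W'$ and the vector $w\sim N(0,I/n)$ are independent. Let $\phi$ and $\chi$ be their densities. For $0\le\theta\le2/3$, the pair $(W'+\theta ww^T,w)$ has density

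$$
f_\theta(Z,w)=\phi(Z-\theta ww^T)\chi(w).
$$

Let $\rho_\theta(Z)$ be its first marginal. For a symmetric $Z$ of order $n-1$ with $\|Z\|\le2.1$, define

$$
\Sigma_\theta(Z)=\tfrac1n\big((1+\theta^2)I-\theta Z\big)^{-1}.
$$

Since $1+\theta^2-2.1\theta\ge2/45$, we have $0\prec\Sigma_\theta(Z)\preceq(23/n)I$. Let $g_{\theta,Z}$ be the density of $N(0,\Sigma_\theta(Z))$. Call $Z$ *regular* if $\|Z\|\le2.1$ and $|\operatorname{tr}\Sigma_\theta(Z)-1|\le n^{-1/2}$ for all $\theta\in[0,2/3]$.

**Lemma 4** *With overwhelming probability, $W'+\theta ww^T+E$ is regular for all $\theta\in[0,2/3]$ and all symmetric $E$ with $\|E\|\le1/n$. For every regular $Z$, every $\theta\in[0,2/3]$ and every $w$,*

$$
f_\theta(Z,w)\le C\rho_\theta(Z)\,g_{\theta,Z}(w). \tag{10}
$$

*Proof* The formula for the Stieltjes transform of the semicircle law gives

$$
\int\frac{d\sigma(t)}{2.05-t}=0.8,\qquad\int\frac{d\sigma(t)}{1+\theta^2-\theta t}=1.
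$$

By (2), interlacing and (4), with overwhelming probability $\|W'\|\le2.01$ and $w^T(2.05I-W')^{-1}w<1$. Then $W'+ww^T\preceq2.05I$, so all of the matrices in the statement have norm at most $2.1$. By interlacing again, the $j$th eigenvalue of each is $\gamma_j+O(n^{-3/5})$ for $j\ge2$. The functions $t\mapsto(1+\theta^2-\theta t)^{-1}$ are uniformly bounded and Lipschitz on $[-2.1,2.1]$. The traces in the definition of regularity are therefore $1+O(n^{-3/5})$.

For (10), expand $\|Z-\theta ww^T\|_F^2$ and use $|w|^4=2|w|^2-1+(|w|^2-1)^2$. This gives

$$
\frac{f_\theta(Z,w)}{\rho_\theta(Z)}=\frac1{\mathcal N}\,g_{\theta,Z}(w)\exp\Big(-\frac{n\theta^2}4(|w|^2-1)^2\Big),
$$

where $\mathcal N$ is the mean of the exponential factor under $g_{\theta,Z}$. For regular $Z$, the mean of $(|w|^2-1)^2$ under $g_{\theta,Z}$ is $(\operatorname{tr}\Sigma_\theta-1)^2+2\operatorname{tr}\Sigma_\theta^2\le C/n$. Jensen's inequality gives $\mathcal N\ge c$. □

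We next show that the actual coefficient $1/d$ lies in the range covered by Lemma 4.

**Lemma 5** *With overwhelming probability, $d_i\ge3/2$ for every $i$.*

*Proof* Fix $i$, take $\theta=2/3$ and let $Z=W'+\theta ww^T$. Let $Y=Y(Z)$ be the almost surely unique maximizer of $Z\bullet Y$ over $\mathcal E_{n-1}$. Suppose that $d<3/2$, so that $1/d>\theta$. Adding the optimality inequalities for $Y$ and for $X'$ in (9) gives

$$
w^TYw\le w^TX'w=d^2<9/4.
$$

Since $F(Z)\ge F(W')$, it follows that $W'\bullet Y\ge F(W')-3/2$. Apply Lemma 3 to the GOE matrix $\sqrt{n/(n-1)}\,W'$, and apply Lemma 4. With overwhelming probability, $d<3/2$ then implies

$$
Z\text{ is regular},\qquad F(Z)\ge2n-Cn^{3/5},\qquad\|Y(Z)\|_F^2\le Cn^{8/5}. \tag{11}
$$

These conditions involve only $Z$. Fix a $Z$ that satisfies them. By Jensen's inequality over the eigenvalues of $Z$, the mean of $w^TYw$ under $g_{\theta,Z}$ is

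$$
\Sigma_\theta(Z)\bullet Y\ge\frac{(n-1)/n}{1+\theta^2-\theta F(Z)/(n-1)}\ge9-o(1).
$$

Also $\|\Sigma_\theta^{1/2}Y\Sigma_\theta^{1/2}\|_F\le Cn^{-1/5}$. By (4) and (10), the probability that both (11) and $w^TYw<9/4$ hold is at most $C\exp(-cn^{2/5})$. A union bound over $i$ completes the proof. □

Call a pair of nonnegative Borel functions $h(Y,w)$, $\bar h(Y)$ *admissible* if $\mathbb E\,h(Y,g)\le\bar h(Y)$ for every $Y\in\mathcal E_{n-1}$ and every $g\sim N(0,\Sigma)$ with $0\prec\Sigma\preceq(23/n)I$. The next theorem says that, up to a polynomial factor, $w_i$ may be treated as such a normal vector even after conditioning on $X^{(i)}$. The same event appears on both sides of the inequality, which will allow us to iterate it.

**Theorem 6** *There is an event $\mathcal A$ with $\mathbb P(\mathcal A)\ge1-2n^{-2}$ on which (2) and (5) hold and all $d_i\ge3/2$, such that for every $i$ and every admissible pair,*

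$$
\mathbb E\big[h(X^{(i)},w_i)\mid\mathcal A\big]\le n^9\,\mathbb E\big[\bar h(X^{(i)})\mid\mathcal A\big]. \tag{12}
$$

*Proof* The proof consists of a change of variables, a comparison with $f_\theta$, and the construction of $\mathcal A$.

*Change of variables.* The maximizer in (9) need not be a continuous function of the objective. We avoid this difficulty with Minty's parametrization [17]. Fix $i$ and put

$$
Z_i=W'+ww^T/d+n^{-3}X'.
$$

Since $X$ does not depend on the diagonal of $W$, (8) shows that $d$ and $Z_i$ are functions of $(W',w)$. Let $\Pi(Z)$ be the point of $\mathcal E_{n-1}$ nearest to $n^3Z$ in the Frobenius norm. By (9), $n^3Z_i-X'$ belongs to the normal cone of $\mathcal E_{n-1}$ at $X'$. Hence

$$
X'=\Pi(Z_i).
$$

Let $\mathcal B_i$ be the event that $d\ge3/2$, $|w|\le2$ and $Z_i$ is regular. It has overwhelming probability by Lemmas 4 and 5. For fixed $w$ with $|w|\le2$, define

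$$
\theta_w(Z)=\frac1{\max\{3/2,\ (w^T\Pi(Z)w)^{1/2}\}},\qquad T_w(Z)=Z-n^{-3}\Pi(Z)-\theta_w(Z)ww^T.
$$

By (8), on $\mathcal B_i$ we have $W'=T_w(Z_i)$.

The map $Z\mapsto Z-n^{-3}\Pi(Z)$ is the identity minus the projection onto the convex set $n^{-3}\mathcal E_{n-1}$, so it is 1-Lipschitz. The map $\Pi$ is $n^3$-Lipschitz, and $t\mapsto1/\max\{3/2,\sqrt t\}$ is $\frac4{27}$-Lipschitz. Thus $Z\mapsto\theta_w(Z)ww^T$ is $3n^3$-Lipschitz, and its range lies in a line.

Almost everywhere, the derivative of $T_w$ is therefore a contraction plus an operator of rank at most one and norm at most $3n^3$. All but one of its singular values are at most one, so its determinant has absolute value at most $4n^3$.

Let $u(Z,w)\ge0$ be a Borel function. On $\mathcal B_i$, the value $u(Z_i,w)$ is at most the sum of $u(Z,w)$ over all regular $Z\in T_w^{-1}(W')$. The area formula for Lipschitz maps [10], applied for each $w$, gives

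$$
\mathbb E[u(Z_i,w)1_{\mathcal B_i}]\le4n^3\int_{|w|\le2}\int_{Z\text{ regular}}u(Z,w)\,\phi(T_w(Z))\,\chi(w)\,dZ\,dw. \tag{13}
$$

*Comparison with $f_\theta$.* In the region of integration, $\|T_w(Z)\|_F=O(\sqrt n)$. If $|\theta-\theta_w(Z)|\le n^{-2}$, then $T_w(Z)$ is within $5n^{-2}$ of $Z-\theta ww^T$ in the Frobenius norm. The values of $\ln\phi$ at these two matrices then differ by $O(n^{-1/2})$. Such $\theta$ fill a subinterval of $[0,2/3]$ of length at least $n^{-2}$. Using (10), we obtain

$$
\phi(T_w(Z))\chi(w)\le2n^2\int_0^{2/3}f_\theta(Z,w)\,d\theta\le Cn^2\int_0^{2/3}\rho_\theta(Z)\,g_{\theta,Z}(w)\,d\theta.
$$

Let $\nu$ be the image under $\Pi$ of the measure with density $\int_0^{2/3}\rho_\theta\,d\theta$. Its total mass is less than one. Take $u(Z,w)=h(\Pi(Z),w)$ in (13) and integrate first over $w$. For every admissible pair, this gives

$$
\mathbb E[h(X^{(i)},w_i)1_{\mathcal B_i}]\le Cn^5\int\bar h\,d\nu. \tag{14}
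$$

*Construction of $\mathcal A$.* Let $\mathcal A_0$ be the event that (2), (5) and all of the $\mathcal B_i$ hold. For any event $\mathcal C\subseteq\mathcal A_0$, the measure $\mathbb P(\mathcal C\cap\{X^{(i)}\in\cdot\})$ has a density $q_{i,\mathcal C}$ with respect to $\nu$. This follows from (14) when $h=\bar h$ is an indicator function of $Y$.

Starting from $\mathcal C=\mathcal A_0$, visit the indices $1,\dots,n$ cyclically, infinitely often. At each visit to $i$, replace $\mathcal C$ by

$$
\mathcal C\cap\{q_{i,\mathcal C}(X^{(i)})\ge n^{-3}\}.
$$

This removes probability at most $n^{-3}\nu\{0<q_{i,\mathcal C}<n^{-3}\}$. The $i$th density becomes zero on this last set and stays zero there, so the sets arising at different visits to $i$ are disjoint up to $\nu$-null sets. All visits to $i$ together remove probability at most $n^{-3}$. The intersection $\mathcal A$ of the successive events therefore has probability at least $\mathbb P(\mathcal A_0)-n^{-2}\ge1-2n^{-2}$.

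The density $q=q_{i,\mathcal A}$ is the decreasing limit of the densities obtained just after the visits to $i$. Hence, $\nu$-almost everywhere, either $q=0$ or $q\ge n^{-3}$. Also $q(X^{(i)})>0$ almost surely on $\mathcal A$. Applying (14) to the admissible pair $h1_{\{q>0\}}$, $\bar h1_{\{q>0\}}$ gives

$$
\mathbb E[h(X^{(i)},w_i)1_{\mathcal A}]\le Cn^5\int_{q>0}\bar h\,d\nu\le Cn^8\int\bar hq\,d\nu=Cn^8\,\mathbb E[\bar h(X^{(i)})1_{\mathcal A}].
$$

This implies (12) for large $n$. □

## 5 Principal submatrices of the solution

We now prove Theorem 2. All probabilities and expectations involving $W$ in this section are conditional on $\mathcal A$. Part 1 of the theorem and the bound (7) hold on $\mathcal A$.

Let $B\succeq0$ be any Borel function of $X^{(i)}$. Then, with probability at least $1-n^{-4}$,

$$
w_i^TBw_i\le\frac Cn\big(\operatorname{tr}B+\|B\|\ln n\big), \tag{15}
$$

where $C$ does not depend on the function $B$. Indeed, by (4) and $\|B\|_F^2\le\|B\|\operatorname{tr}B$, the indicator of failure of (15) forms an admissible pair with $\bar h=n^{-13}$, and (12) applies. We use (15) for $O(n^2)$ choices of $i$ and $B$, specified below, and may assume that it holds for all of them.

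Let $r=\operatorname{rank}X$. Write $X=VV^T$, where $V$ is $n\times r$ with rows $v_i^T$. Let $V_J$ consist of the rows indexed by $J$, and let $V_{-i}$ consist of all rows except the $i$th. Since $SV=0$,

$$
v_i=V_{-i}^Tw_i/d_i. \tag{16}
$$

*Proof of Theorem 2, part 2* Take $B=(X^{(i)})^2$ in (15). By (7) and (8), $|y_i|^2\le Cn^{3/5}\ln n$ for every $i$. Thus every column of $X$ has squared norm at most $Cn^{3/5}\ln n$. Next let $u$ be the column of $X^{(i)}$ indexed by $j$, and take $B=uu^T$. Then

$$
X_{ij}^2=\frac{(u^Tw_i)^2}{d_i^2}\le\frac{C|u|^2\ln n}n\le Cn^{-2/5}\ln^2n.\qquad\square
$$

Part 2 and diagonal dominance would give part 3 for sets of size about $n^{1/5}/\ln n$. To reach $n^{2/5}/\ln n$ we iterate (12), after damping the directions in which $X$ has large eigenvalues.

*Proof of Theorem 2, part 3* Let $\tau=C_0n^{3/5}$ and take $B=(X^{(i)})^2(\tau I+X^{(i)})^{-1}$. Then $\operatorname{tr}B\le\|X\|_F^2/\tau$ and $\|B\|\le\|X\|_F$. If $C_0$ is a sufficiently large constant, then (7), (8) and (15) give

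$$
y_i^T(\tau I+X^{(i)})^{-1}y_i\le C/C_0+Cn^{-1/5}\ln n\le\tfrac14\quad\text{for all }i. \tag{17}
$$

Let $k=\lfloor c_0n^{2/5}/\ln n\rfloor$, where $c_0$ will be chosen below. Fix a set $K$ of $k$ indices, relabeled as $1,\dots,k$, and let $J$ be its complement. Define

$$
H=(I+V_J^TV_J/\tau)^{-1}=I-V_J^T(\tau I+X_{JJ})^{-1}V_J,\qquad R=V_KHV_K^T.
$$

Then $0\preceq R\preceq X_{KK}$. For $i\in K$ we have $V_J^TV_J\preceq V_{-i}^TV_{-i}$, so (17) implies

$$
1\ge R_{ii}\ge v_i^T(I+V_{-i}^TV_{-i}/\tau)^{-1}v_i=1-y_i^T(\tau I+X^{(i)})^{-1}y_i\ge\tfrac34. \tag{18}
$$

It remains to bound the off-diagonal part $R_0$ of $R$. Fix a unit vector $b\in\Re^k$. For $l=1,\dots,k$ put

$$
z_l=\sum_{j<l}b_jv_j,\qquad t_l=(z_l^THz_l)^{1/2},\qquad\eta_l=\sqrt{\frac n{2\tau}}\ \frac{v_l^THz_l}{t_l},
$$

with $\eta_l=0$ if $t_l=0$. Since $t_l^2\le\|R\|$,

$$
|b^TR_0b|=2\Big|\sum_lb_l\,v_l^THz_l\Big|\le2\Big(\frac{2\tau\|R\|}n\sum_l\eta_l^2\Big)^{1/2}. \tag{19}
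$$

The second expression for $H$ gives

$$
v_j^THv_m=X_{jm}-X_{jJ}(\tau I+X_{JJ})^{-1}X_{Jm}.
$$

Consequently $\eta_1,\dots,\eta_{l-1}$, the number $t_l$ and the vector $V_{-l}Hz_l$ are all functions of $X^{(l)}$. Moreover $HV_J^TV_JH\preceq\tau H$ and $H^2\preceq H$, so

$$
|V_{-l}Hz_l|^2\le|V_JHz_l|^2+k|Hz_l|^2\le(\tau+k)t_l^2\le2\tau t_l^2.
$$

By (16), it follows that $|\eta_l|\le\sqrt n\,|w_l^Tu_l|$ for a vector $u_l$ that is a function of $X^{(l)}$ and has $|u_l|\le1$.

A centered normal vector $g$ with covariance at most $(23/n)I$ satisfies $\mathbb E\exp(n(g^Tu)^2/92)\le\sqrt2$ whenever $|u|\le1$. Applying (12) at index $l$ therefore gives

$$
\mathbb E\exp\Big(\frac1{92}\sum_{j\le l}\eta_j^2\Big)\le\sqrt2\,n^9\ \mathbb E\exp\Big(\frac1{92}\sum_{j<l}\eta_j^2\Big).
$$

By iteration and Markov's inequality,

$$
\mathbb P\Big(\sum_l\eta_l^2>1200\,k\ln n\Big)\le(\sqrt2\,n^{-4})^k.
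$$

Take a union bound over the at most $n^k$ sets $K$, and over $b$ in a $\frac14$-net of the unit sphere with at most $9^k$ points. The total failure probability is at most $(9\sqrt2\,n^{-3})^k\le n^{-2}$.

The norm $\|R_0\|$ is at most twice the maximum of $|b^TR_0b|$ over the net, and $\|R\|\le1+\|R_0\|$. If $c_0$ is small enough, (19) now gives, for every $K$,

$$
\|R_0\|\le C\Big(\frac{\tau k\ln n}n\Big)^{1/2}(1+\|R_0\|)^{1/2}\le\tfrac15(1+\|R_0\|).
$$

Thus $\|R_0\|\le1/4$, and (18) yields $X_{KK}\succeq R\succeq\frac12I$. The same bound holds for all subsets of $K$. □

For the last part we find a small singular principal submatrix, and show that its null vector is orthogonal to no sign vector.

*Proof of Theorem 2, part 4* By (16), $V_{-i}$ and $X^{(i)}$ have rank $r$ for every $i$. By (7), $r\ge n^2/\|X\|_F^2\ge cn^{2/5}$. We first show that $r\le Cn^{2/5}$.

Let $P$ be the orthogonal projector onto the range of $X$. In (15), take $B$ to be the orthogonal projector onto the range of $X^{(i)}$. By (16),

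$$
P_{ii}=v_i^T(V^TV)^{-1}v_i\le v_i^T(V_{-i}^TV_{-i})^{-1}v_i=\frac{w_i^TBw_i}{d_i^2}\le\frac{Cr}n. \tag{20}
$$

Put $\Delta=2I-D$. By (1) and (5a), $\Delta V=(2I-W)V$ and $\operatorname{tr}\Delta\le Cn^{3/5}$. By (2), the eigenvalues $t$ of $2I-W$ lie in $[-n^{-3/5},5]$, where $t^2\le5t+6n^{-3/5}$. Since the rows of $V$ are unit vectors,

$$
\|\Delta\|_F^2=\|\Delta V\|_F^2=(2I-W)^2\bullet X\le5\operatorname{tr}\Delta+6n^{2/5}\le Cn^{3/5}.
$$

Let $\Lambda=2r-W\bullet P$. As $SP=0$, we have $\Lambda=\Delta\bullet P$. Using (20),

$$
\begin{aligned}
\Lambda&=\frac rn\operatorname{tr}\Delta+\sum_i\Delta_{ii}\Big(P_{ii}-\frac rn\Big)\\
&\le Crn^{-2/5}+C\|\Delta\|_F\Big(\frac rn\,\delta(P)\Big)^{1/2}\le Crn^{-2/5}+\tfrac14\delta(P).
\end{aligned}
$$

By (5c), $\frac12\delta(P)\le\Lambda+2+rn^{-2/5}$. Since $r\ge cn^{2/5}$, these inequalities give $\Lambda\le Crn^{-2/5}$. On the other hand, (2) implies

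$$
\Lambda\ge\sum_{j\le r}(2-\lambda_j)\ge cr(r/n)^{2/3}-rn^{-3/5}.
$$

Comparing the two bounds gives $r\le Cn^{2/5}$.

Now let $Y=X^{(n)}$ and $w=w_n$. Let $J$ be the lexicographically first set of $\operatorname{rank}Y=r$ indices for which $Y_{JJ}$ is nonsingular, and let $K=J\cup\{n\}$. The vectors $v_j$, $j\in J$, form a basis of $\Re^r$, and by (8),

$$
v_n=\sum_{j\in J}b_jv_j,\qquad b=\frac{Y_{JJ}^{-1}(Yw)_J}{(w^TYw)^{1/2}}.
$$

Suppose that $X_{KK}$ is the second moment matrix of a random sign vector $s$. Then $s_n-b^Ts_J$ has second moment $|v_n-\sum_jb_jv_j|^2=0$. Hence some $z\in\{-1,1\}^J$ satisfies

$$
\big(z^TY_{JJ}^{-1}(Yw)_J\big)^2=w^TYw. \tag{21}
$$

For any fixed $Y$ of rank at least two, the two sides of (21) are quadratic forms in $w$ of different ranks. The set of $w$ satisfying (21) for some $z$ therefore has Lebesgue measure zero. Let $h(Y,w)$ be its indicator, with $h=0$ when $Y$ has rank one. Then $h$ and $\bar h=0$ form an admissible pair. Since $r\ge2$ on $\mathcal A$, (12) shows that (21) has probability zero. As $|K|=r+1\le Cn^{2/5}$, this proves part 4. □

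This completes the proofs of Theorems 1 and 2. The rank bound also gives $\|X\|_F^2\ge cn^{8/5}$, so part 2 of Theorem 2 is best possible apart from the logarithm.

Several questions remain open. We have not removed the factor $\ln n$ between the two parts of Theorem 1, nor estimated the size of the improvement in part 2. The constants are not explicit, so the theorem does not locate the dimension at which the gains observed for small $n$ disappear. Finally, the proof uses both normality and the centering of the box. Drawing independent coefficients for the box $0\le x\le e$, which is closer to the test problems in [2], produces after centering a linear term with entries of order $\sqrt n$. That model is not covered by our results.
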